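\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trait}{\par\noindent\rule{\linewidth}{.5pt}\par}

\title{Position-dependent volte-face on the circle:\\
the best convergence rate for a large mean flip rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves at unit speed on a circle of length $2\pi$ and turns back at
rate $a(x)$. For constant $a$, its asymptotic rate of convergence in $L^2$ is at
most $1$. We prove that, for all sufficiently large $\alpha$, the best such rate
among bounded functions $a\ge0$ of mean at most $\alpha$ lies between
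$\alpha-\frac12$ and $\alpha$. In particular constant flip rates are not optimal,
contrary to a statement in the literature.
\end{abstract}

\tableofcontents

\section{Introduction: a volte-face that depends on the position}

A non-reversible sampler has to choose how often to change direction. If it does
so too rarely, it remembers its initial state for a long time. If it does so too
often, it moves diffusively and is again slow. This second effect is called
overdamping. We show, on the simplest model where it occurs, that it can be almost
entirely avoided by choosing where the changes of direction take place.

Let $\TT=\RR/2\pi\mathbb Z$. A \emph{flip rate} is a bounded measurable function
$a\ge0$ on $\TT$ whose mean $\bar a=\frac1{2\pi}\int_\TT a$ is positive. The
volte-face process $(X_t,Y_t)$ on $\TT\times\{-1,1\}$, also called the telegraph or
Goldstein--Taylor process, has generator
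\[\cL f(x,y)=y\,\partial_xf(x,y)+a(x)\big(f(x,-y)-f(x,y)\big).\]
For every $a$ the uniform law $\mu$ is invariant, and $\bar a$ is the mean number
of flips per unit time at equilibrium. With $P_t$ the semigroup, set
\[\lambda(a)=-\lim_{t\to\infty}\frac1t\log\|P_t-\mu\|_{L^2(\mu)\to L^2(\mu)}.\]

Miclo and Monmarch\'e \cite{MM} studied this norm for constant $a$, as a continuous
counterpart of the persistent walk of \cite{DHN}. They obtained $\lambda=a$ for
$a\le1$ and $\lambda=a-\sqrt{a^2-1}$ for $a\ge1$. The best value is therefore $1$,
and $\lambda\sim1/(2a)$ for large $a$. Our main result says how far this can be
improved with the same state space, the same speed and the same invariant law.

\trait
\begin{thm}\label{main}
There is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$,
\[\alpha-\tfrac12\ \le\ \sup\{\lambda(a):\ a\text{ a flip rate},\ \bar a\le\alpha\}\ \le\ \alpha.\]
The lower bound holds even if $a$ is required to be a positive trigonometric
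polynomial.
\end{thm}
\trait

The upper bound is classical, and comes from high frequencies \cite{CZ,DE}. The
content of the theorem is the lower bound. The flip rates that achieve it are
obtained by a fixed point argument. If one only wants $\lambda$ to be unbounded,
there is an explicit example with a short proof.

\trait
\begin{thm}\label{explicit}
Let $a_c(x)=1/(x+c)$ for $0\le x<2\pi$. Then $\lambda(a_c)\to\infty$ as
$c\downarrow0$.
\end{thm}
\trait

Decay estimates for non-constant $a$ can be found in \cite{BS,AESW}. The problem of
maximising $\lambda(a)$ was posed by Dietert and Evans, who state
\cite[Theorem~3]{DE} that the maximum is $1$, attained at $a\equiv1$ (their $\sigma$
is $2a$). Each of our two theorems contradicts this statement. Their proof, in
\cite[Proposition~15]{DE}, checks that a quadratic form is non-positive on two
functions, whereas the min-max principle requires this on their span. The argument
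is valid for $\pi$-periodic rates, as we explain in Section~\ref{limits}.

\medskip
The closest earlier work concerns the damped string $u_{tt}+2a(x)u_t=u_{xx}$ with
fixed ends, which corresponds to a particle reflected at both ends of a segment.
Castro and Cox \cite{CC} discovered that the dampings $1/(x+c)$ give arbitrarily
large decay rates there, and that $1/x$ brings the string to rest in finite time.
Freitas, Hefti and Siegl \cite{FHS} studied the multiples of $1/x$, and asked for
the best damping on the segment under a norm constraint. The profile in
Theorem~\ref{explicit} and its explicit solution $(x+c)e^{sx}$ come from \cite{CC},
and our nearly optimal rates are deformations of that profile.

The new difficulty on the circle is that there are no reflecting ends. A zone of
frequent flips can stand in for them, but a zone of mass $m=\int a$ is crossed with
probability $1/(1+m)$. To reach a convergence rate of order $m$, one can only
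tolerate errors that are exponentially small in $m$. The effect of these crossings
must therefore be cancelled. We do this with an exactly solvable junction and a
correction of the flip rate along the rest of the circle.

Both theorems concern the asymptotic rate only. We do not compute $\alpha_0$, nor do
we bound the prefactor. The slow start observed in \cite{MM} remains: testing on
$e^{ix}$ gives $\|P_t-\mu\|\ge\cos t$ for $t\le\pi/2$ and every $a$. See \cite{EL}
for general lower bounds on non-asymptotic relaxation times.

\medskip
Section~\ref{rate} expresses $\lambda(a)$ through the zeros of an entire function
and proves Theorem~\ref{explicit}. Section~\ref{circle} carries out the main
construction in the presence of one point obstacle. Section~\ref{smooth} removes the
obstacle and finishes the proof of Theorem~\ref{main}. Section~\ref{ext} treats
non-uniform laws and gives two restrictions on fast flip rates. Two technical
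estimates are left to the appendix.

\section{Computing the rate}\label{rate}

We write $L=2\pi$ and $f_\pm=f(\cdot,\pm1)$. The equation $\cL f=sf$ reads
\begin{equation}\label{sys}
f_+'=(s+a)f_+-af_-,\qquad f_-'=af_+-(s+a)f_-.
\end{equation}
In the coordinates $j=f_+-f_-$ and $w=f_++f_-$ it becomes $j'=sw$, $w'=(s+2a)j$, so
that
\begin{equation}\label{ode}
j''=s(s+2a)j.
\end{equation}
Let $T_I(s)$ be the transfer matrix of \eqref{sys} across an interval $I$. It has
determinant $1$. The off-diagonal part of the system is antisymmetric, so in the
coordinates $f_\pm$,
\begin{equation}\label{Tbound}
\|T_I(s)\|\le\exp\Big(|I|\,|\Re s|+\int_Ia\Big).
\end{equation}
By Duhamel's formula, $T_I(s)$ is then continuous in $a\in L^1$, uniformly for $s$ in
a vertical strip. As $|\Im s|\to\infty$ in such a strip,
\begin{equation}\label{high}
T_I(s)=\operatorname{diag}(\zeta,\zeta^{-1})+o(1),\qquad
\zeta=\exp\Big(s|I|+\int_Ia\Big).
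\end{equation}
Indeed this follows by diagonalisation for constant $a$, by multiplication for step
functions, and by the continuity just noted in general.

Put $\Delta(s)=\tr T_{[0,L]}(s)$. This function is entire, and a first-order expansion
of \eqref{ode} gives $\Delta(s)=2+2L^2\bar a\,s+O(s^2)$. The first part of the next
lemma is in \cite[Proposition~4]{DE}, which is not affected by the gap mentioned
above.

\begin{lem}\label{spec}
For every flip rate,
\[\lambda(a)=\inf\{-\Re s:\ s\neq0,\ \Delta(s)=2\}\le\bar a.\]
Moreover $\lambda$ is lower semicontinuous for the $L^1$ norm.
\end{lem}

\begin{proof}
Solving $(s-\cL)f=h$ by variation of constants requires inverting
$\mathrm{Id}-T_{[0,L]}(s)$, whose determinant is $2-\Delta(s)$. So $\cL$ has compact
resolvent, its spectrum is $\{\Delta=2\}$, and in a vertical strip its resolvent is
$O(1+|\Delta-2|^{-1})$. The spectrum lies in $\{\Re s\le0\}$, because $P_t$ is a
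contraction. The kernel consists of the constants, so $0$ is not in the spectrum of
the restriction of $\cL$ to the invariant subspace $\un^\perp$.

Let $\gamma$ be the infimum in the statement. Eigenfunctions give
$\lambda(a)\le\gamma$. By \eqref{high}, $\Delta(s)=2\cosh(L(s+\bar a))+o(1)$. Hurwitz's
theorem then provides zeros of $\Delta-2$ with real parts tending to $-\bar a$, so
$\gamma\le\bar a$. For $\beta<\gamma$, the same asymptotics show that $|\Delta-2|$ is
bounded below on $\{-\beta\le\Re s\le1,\ |s|\ge1\}$. Hence the resolvent on
$\un^\perp$ is bounded on $\{\Re s\ge-\beta\}$. By the Gearhart--Pr\"uss theorem
\cite[V.1.11]{EN}, such a bound in a Hilbert space implies $\lambda(a)\ge\beta$.

Finally, if $a_n\to a$ in $L^1$, then $\Delta_n\to\Delta$ uniformly on vertical
strips. The lower bound above survives for large $n$. So does the absence of zeros
of $(\Delta-2)/s$ on the compact set $\{\Re s\ge-\beta,\ |s|\le1\}$. Thus
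$\lambda(a_n)\ge\beta$ for large $n$.
\end{proof}

\subsection*{An explicit example}

\begin{proof}[Proof of Theorem~\ref{explicit}]
For $a=a_c$, equation \eqref{ode} has the solutions $j_1=(x+c)e^{sx}$ and
$j_1\int_0^xj_1^{-2}$. Since $j_1(0)j_1'(L)-j_1'(0)j_1(L)=-Le^{sL}$, we find
\[\Delta(s)=\frac{L+c}{c}e^{sL}+\frac{c}{L+c}e^{-sL}
-Le^{sL}\int_0^L\frac{e^{-2su}}{(u+c)^2}\,du.\]
An integration by parts turns this into $\Delta(s)-2=2se^{sL}F_c(s)$, where
\[F_c(s)=\int_0^Lh(u)e^{-2su}du,\qquad
h(u)=\frac L{u+c}+\operatorname{sgn}\Big(\frac L2-u\Big).\]
If the theorem fails, there are $\Lambda>0$ and a sequence $c\to0$ along which $F_c$
has a zero $s=-\beta+i\omega$ with $0\le\beta\le\Lambda$. For bounded $s$ we have
$F_c(s)=L\log(1/c)+O(1)$, so necessarily $|\omega|\to\infty$.

Let $h_\beta(u)=h(u)e^{2\beta u}\un_{u<L}$. Then
\[-2\omega\Im F_c(s)=\int_{(0,L]}(1-\cos2\omega u)\,(-dh_\beta(u)).\]
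There is $u_0>0$, depending only on $\Lambda$, such that $-h_\beta'\ge(u+c)^{-2}$ on
$(0,u_0]$ for small $c$. The variation of $h_\beta$ beyond $u_0$ stays bounded. For
fixed $v\in(0,u_0)$, the Riemann--Lebesgue lemma gives
\[\int_v^{u_0}\frac{1-\cos2\omega u}{(u+c)^2}\,du\longrightarrow\frac1v-\frac1{u_0}.\]
As $v$ is arbitrary, $-2\omega\Im F_c(s)\to+\infty$. This contradicts $F_c(s)=0$.
\end{proof}

In this example $F_c$ is the Laplace transform of a function with mass of order
$\bar a$ near $u=0$, and with a tail of order $1$. When $\Re s$ is of order $-\bar a$,
the tail is amplified exponentially. We now look for a flip rate whose tail is
exponentially small.

\section{From the segment to the circle}\label{circle}

In this section we add an obstacle at $x=0$, where the particle turns back with
probability $1/2$. This amounts to adding a unit Dirac mass to $a$. Its transfer
matrix is $J:(j,w)\mapsto(j,w+2j)$, and the function to study is
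\[\Delta_*(s)=\tr\big(T_{[0,L]}(s)J\big).\]

\subsection*{The profile}

We seek $a$ in the form $p'/p$, with $p$ positive and non-decreasing. The function
$\varphi=(1+sp)e^{sx}$ then satisfies, in the sense of distributions,
\begin{equation}\label{phi}
\varphi''-s(s+2a)\varphi=se^{sx}\big(p''-2p'/p\big).
\end{equation}
So \eqref{ode} is explicitly solvable, for all $s$ at once, wherever $p''=2p'/p$. We
impose this equation near the obstacle, and perturb it further away.

The construction uses three constants $\kappa\ge1$, $\eta>0$ and $K\ge1$, to be fixed
in this order, and a parameter $M\to\infty$. We always assume that $\eta$ and $1/K$
are below a small absolute constant, and that $M$ is large in terms of
$\kappa,\eta,K$. The letter $C$ denotes absolute constants, and $o(1)$ refers to
$M\to\infty$. Set
\[\tau=K/M,\qquad \ell=L-\tau,\qquad c=e^{-M/2},\qquad r=e^{-M^2}.\]
The unknown is a real measure $g$ on $[\tau,L-2\tau]$ with total variation
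$\|g\|\le\eta$. Define a continuous function $p$ by
\begin{equation}\label{p}
p(0)=c,\qquad p'(x)=r+2\log\frac{p(x)}c+\int_{[0,x]}p\,dg\quad(0\le x<\ell),
\end{equation}
and by $p=p_*:=p(\ell)$ on $[\ell,L]$. Let $a=p'/p$.

\begin{lem}\label{profile}
Equation \eqref{p} has a unique solution. It satisfies $0<p'\le\frac{51}{50}M$ on
$[0,\ell)$, and
\[|p(x)-Mx|\le Mx/40\qquad(M^{-2}\le x\le L).\]
For fixed $M$, if $g_n\to g$ weakly-$*$, then $p_n\to p$ uniformly and $a_n\to a$ in
$L^1$.
\end{lem}

\begin{proof}
Local existence and uniqueness follow by Picard iteration. On $[0,\tau)$ we have
$p''=2p'/p$. As long as $p'\le1$ we have $p\le2c$, hence $p''\ge p'/c$. So $p'$
reaches $1$ before $x=cM^2\le M^{-3}$, and $p(2M^{-3})\ge M^{-3}$.

Now $2\log(p/c)=M+2\log p$. As long as $p$ is increasing and at most $2LM$,
equation \eqref{p} gives $p'\le M+C\log M+2LM\eta$. For $x\ge2M^{-3}$ it also gives
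$p'\ge M-C\log M-2LM\eta$. The errors are below $M/50$. So $p$ remains increasing and
below $2LM$ up to $\ell$, and integration gives the estimate on $p$.

If $g_n\to g$, any uniform limit point of the equi-Lipschitz sequence $p_n$ solves
the integrated form of \eqref{p}, and so equals $p$. The $p_n'$ have uniformly bounded
variation, so they converge in $L^1$.
\end{proof}

In particular $a$ is bounded and non-negative, and
\begin{equation}\label{compare}
a(z)\le\frac2z,\qquad\frac{p(\xi)}{p(z)}\le\frac{2\xi}z\qquad(\xi,z\in[\tau,L]).
\end{equation}
Let $q$ be the measure $p''/p$ on $(0,L)$. Its restriction to $[\tau,L)$ is
$q_0-a(\ell^-)\delta_\ell$, where
\begin{equation}\label{q}
q_0=g+2p'p^{-2}\un_{[\tau,\ell]}\,dx,\qquad\|q_0-g\|\le2/p(\tau)\le3/K.
\end{equation}

\subsection*{Decomposition of the trace}

We identify a finite measure $\rho$ on $\RR_+$ with its transform
$s\mapsto\int e^{-2su}\rho(du)$, and an integrable function of $u$ with the measure
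having that density. Products are then convolutions, $e^{-2sv}$ is $\delta_v$, and
multiplication by $2s$ is the distributional derivative $\partial$ on $\RR$.

Let $x\mapsto S(x,y)$ solve \eqref{ode}, with value $0$ and derivative $1$ at $x=y$.
The substitution $j=pe^{sx}W$ turns \eqref{ode} into
\begin{equation}\label{W}
(p^2e^{2sx}W')'=-p^2e^{2sx}W\,q.
\end{equation}
We use two solutions of \eqref{W} in the variable $x$:
\[k_{y,x}=\frac{p(y)}{p(x)}e^{-s(x-y)}S(x,y),\qquad
U_x=\frac{1+sc}{p(x)}e^{-sx}S(x,0).\]
The first has value $0$ and derivative $1$ at $x=y$. Integrating \eqref{W} twice and
iterating gives
\begin{equation}\label{series}
k_{y,x}=\sum_{n\ge0}(-1)^n\int\prod_{i=0}^n
\Big(\frac{p(\xi_i)^2}{p(z_i)^2}e^{-2s(z_i-\xi_i)}dz_i\Big)\prod_{i=1}^nq(d\xi_i),
\end{equation}
where the integral is over $y=\xi_0<z_0<\xi_1<\dots<\xi_n<z_n<x$. The $n$th term has
total variation at most $\|q\|^nL^{n+1}/(n+1)!$. So $k_{y,x}$ is a measure on
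$[0,x-y]$. For $\tau\le y\le\ell$, put
\[k_y=k_{y,L},\qquad\bar k_y=\frac1{p_*}\int_y^\ell p'(x)\,k_{y,x}\,dx.\]
These measures are carried by $[0,L-y]$ and $[0,\ell-y]$ respectively. By
Lemma~\ref{junction} in the appendix, $U_x$ is a measure on $[0,x]$ when $x\le\tau$,
with $\|U_x\|\le2+x/p(x)$. Hence
\begin{equation}\label{Ubound}
\|U_\tau\|\le3,\qquad
\int_0^\tau p'(x)\|U_x\|\,dx\le2p(\tau)+\tau\log\frac{p(\tau)}c\le CK.
\end{equation}

\begin{lem}\label{decomp}
There are measures $H$ and $D$ on $[0,\tau]$, with $\|H\|\le C\tau$, $\|D\|\le C/K$
and $D$ independent of $g$, such that
\begin{equation}\label{E}
\frac{(1+sc)e^{-sL}}{p_*}\cdot\frac{\Delta_*(s)-2}{s}=1+2U_\tau+H+G+Z,
\end{equation}
where
\begin{align*}
G&=-\int k_y\,g(dy)-2U_\tau\int\bar k_y\,q_0(dy)+2D\bar k_\tau
+\frac4{p_*}\un_{[0,L/2]},\\
Z&=-\frac{2c}{p_*}e^{-sL}+\frac{c^2e^{-2s\tau}}{p(\tau)^2}\,\partial\bar k_\tau
-\frac r{p_*}e^{-sL}S(L,0).
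\end{align*}
\end{lem}

\begin{proof}
Write $S=S(\cdot,0)$. We compute the trace in the basis $(1,-1)$, $(0,1)$, in which
$(j,w)$ has coordinates $j$ and $j+w$. The matrix $J$ sends these two vectors to
$(1,1)$ and $(0,1)$. The solution starting from $(0,1)$ is $(sS,S')$. Let $\Psi$ solve
\eqref{ode} with the same initial data as $\varphi$, that is, $(j,w)=(1+sc,1+sc+r)$.
Then
\begin{equation}\label{trace}
(1+sc)\Delta_*=\Psi(L)-rsS(L)+(1+sc)(sS+S')(L).
\end{equation}
Since $p''-2p'/p=p\,(g-a(\ell^-)\delta_\ell)$, variation of constants in \eqref{phi}
gives
\[e^{-sL}\Psi(L)=1+sp_*\Big(1-\int k_y\,g(dy)+a(\ell^-)k_\ell\Big).\]
Since $\big(e^{-sx}(sS+S')\big)'=2sae^{-sx}S$, we also have
\[(1+sc)e^{-sL}(sS+S')(L)=1+sc+2s\int_0^\ell p'(x)U_x\,dx.\]

Next we express $U_x$, for $\tau\le x\le\ell$, through its data at $\tau$. By
\eqref{W},
\[U_x=U_\tau\Big(1-\int_{[\tau,x)}k_{y,x}\,q_0(dy)\Big)+U'_{\tau^-}k_{\tau,x},\]
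and therefore
\[\frac1{p_*}\int_\tau^\ell p'(x)U_x\,dx
=U_\tau\Big(1-\frac{p(\tau)}{p_*}-\int\bar k_y\,q_0(dy)\Big)+U'_{\tau^-}\bar k_\tau.\]
On $(0,\tau)$ we have $p^2q=2p'$, and $U_0'=(1+sc)/c$. Integrating \eqref{W} over this
interval yields $U'_{\tau^-}=D+sc^2e^{-2s\tau}/p(\tau)^2$, with
\[D=\frac1{p(\tau)^2}\Big(ce^{-2s\tau}-2\int_0^\tau p'(x)e^{-2s(\tau-x)}U_x\,dx\Big).\]

Substitute these identities in \eqref{trace}, and use
$(1-e^{-sL})/s=2\cdot\un_{[0,L/2]}$. This gives \eqref{E}, with
\[H=a(\ell^-)k_\ell+\frac1{p_*}\Big(c-2p(\tau)U_\tau+2\int_0^\tau p'(x)U_x\,dx\Big).\]
As $k_\ell=\un_{[0,\tau]}$, the bounds on $H$ and $D$ follow from \eqref{Ubound} and
Lemma~\ref{profile}.
\end{proof}

\subsection*{Choice of the correction}

The term $G$ contains the tail that we have to remove.

\begin{lem}\label{fixed}
There are absolute constants $\kappa$ and $\eta$ with the following property. For $K$
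large enough, and then $M$ large enough, one can choose $g$ so that $G$ is carried by
$[0,3\tau]$ and $\|G\|\le C\tau$.
\end{lem}

\begin{proof}
We use the weighted norms
\[\|g\|_\kappa=\int e^{-\kappa x}|g|(dx),\qquad
N(\rho)=\int_{[0,L)}\frac{e^{-\kappa(L-u)}}{(L-u)^2}\,|\rho|(du).\]
Lemma~\ref{kernel} in the appendix shows that
\begin{equation}\label{dk}
\partial k_y=\delta_0-\frac{p(y)^2}{p_*^2}\delta_{L-y}+\rho_y,\qquad
\partial\bar k_y=\Big(1-\frac{p(y)}{p_*}\Big)\delta_0+\bar\rho_y,
\end{equation}
where
\begin{equation}\label{rho}
N(\rho_y)+N(\bar\rho_y)\le C\Big(\frac{e^{-\kappa y}}\kappa+\eta+\frac1K\Big).
\end{equation}
Consequently
\begin{equation}\label{dG}
\partial G=\int\frac{p(y)^2}{p_*^2}\delta_{L-y}\,g(dy)-\rho+\rho^0,
\end{equation}
where $\rho^0$ is a measure on $[0,\tau]$ with $\|\rho^0\|\le C$, and
\[\rho=\int\rho_y\,g(dy)+2U_\tau\int\bar\rho_y\,q_0(dy)-2D\bar\rho_\tau
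+\frac4{p_*}\delta_{L/2}.\]

Each $\bar\rho_y$ is carried by $[0,L-2\tau]$. A shift by at most $\tau$ therefore
divides $L-u$ by at most $2$ on its support. As $\kappa\tau\le1$, we get
$N(\nu\bar\rho_y)\le4e\|\nu\|N(\bar\rho_y)$ for every measure $\nu$ on $[0,\tau]$. So
$\rho$ is carried by $[0,\ell]$, and \eqref{q}, \eqref{Ubound} and \eqref{rho} give
\[N(\rho)\le C\big(\|g\|_\kappa/\kappa+\eta^2+1/K\big).\]

Denote by $\rho^\vee$ the image of a measure $\rho$ under $u\mapsto L-u$. Take a
continuous function $\chi:[0,L]\to[0,1]$, equal to $1$ on $[0,L-3\tau]$ and to $0$ on
$[L-2\tau,L]$. Define
\[\Phi(g)=\chi\cdot\Big(g-\frac{p_*^2}{p^2}(\partial G)^\vee\Big)
=\chi\,\frac{p_*^2}{p^2}\,\rho^\vee,\]
where the second equality is \eqref{dG}. This is a real measure on $[\tau,L-2\tau]$.
Since $p_*/p(x)\le2L/x$ there, for some absolute $C_1\ge1$ we have
\[\|\Phi(g)\|_\kappa\le C_1\big(\|g\|_\kappa/\kappa+\eta^2+1/K\big).\]
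Fix $\kappa=3C_1$. Then fix $\eta$ small, with $3C_1\eta\le e^{-\kappa L}$, and take
$K\ge3C_1e^{\kappa L}/\eta$. The set
$\mathcal B=\{g:\|g\|_\kappa\le\eta e^{-\kappa L}\}$ is contained in
$\{\|g\|\le\eta\}$, and $\Phi$ maps it into itself. It is convex, and it is compact
and metrisable for the weak-$*$ topology.

Let us check that $\Phi$ is continuous. Suppose $g_n\to g$ in $\mathcal B$, and fix
$s$. By Lemma~\ref{profile}, the corresponding functions $S(x,y)$ converge uniformly.
So do the continuous functions $y\mapsto k_y(s)$ and $y\mapsto\bar k_y(s)$. Since
$U_\tau$ and $D$ do not depend on $g$, we obtain $G_n(s)\to G(s)$. The measures
$\partial G_n$ on $[0,L]$ are uniformly bounded by \eqref{dG}, and their transforms
converge. Hence they converge weakly-$*$, and $\Phi(g_n)\to\Phi(g)$.

The Schauder--Tychonoff theorem now provides a fixed point $g$. For it,
$(\partial G)^\vee$ vanishes where $\chi=1$, so $\partial G$ vanishes on
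$[3\tau,\infty)$. Since $G$ has compact support, it is carried by $[0,3\tau]$.
Finally $\kappa$ is now an absolute constant, so \eqref{dG} gives
$\|\partial G\|\le C$. Thus $G$ has a density bounded by $C$.
\end{proof}

\subsection*{Absence of zeros}

From now on $g$ is given by Lemma~\ref{fixed}. Set
\[m=\int_0^La=\log\frac{p_*}c,\qquad\Lambda=\frac{m-2}L.\]
Then $\Lambda\sim M/(2L)$ and $ce^{L\Lambda}=e^{-2}p_*$.

\begin{lem}\label{nozero}
For $K$ large enough, and then $M$ large enough, the entire function
$(\Delta_*(s)-2)/s$ has no zero in the strip $-\Lambda\le\Re s\le0$.
\end{lem}

\begin{proof}
We estimate the terms of \eqref{E} in this strip. Lemma~\ref{junction} gives
$|1+2U_\tau|\ge1-o(1)$. The measure $H+G$ is carried by $[0,3\tau]$ and
$\Lambda\tau\le K$, so $|H+G|\le C\tau e^{6K}=o(1)$.

The first term of $Z$ has modulus at most $2ce^{L\Lambda}/p_*=2e^{-2}$. By
\eqref{Tbound}, $|\partial_xS(x,0)|\le e^{CM}$ on $[0,L]$, so the third term is at most
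$re^{CM}=o(1)$. For the second term, put $x=L-u$. On the support of $\bar\rho_\tau$ we
have $x\ge2\tau$, and hence
\[e^{2\Lambda\tau}e^{2\Lambda u}\le e^{2\Lambda L}e^{-\Lambda x}
\le\frac{e^{2\Lambda L}}{\Lambda^2x^2}.\]
By \eqref{dk} and \eqref{rho}, the second term is therefore at most
\[\frac{c^2e^{2K}}{p(\tau)^2}+C\,\frac{c^2e^{2\Lambda L}}{K^2\Lambda^2}
\le o(1)+\frac{Cp_*^2}{K^2\Lambda^2}\le o(1)+\frac C{K^2}.\]
So the right-hand side of \eqref{E} has modulus at least $1-2e^{-2}-C/K^2-o(1)$, which
is positive.
\end{proof}

\section{From the obstacle to a smooth rate}\label{smooth}

Fix $K$, $M$ and $a$ as in Lemma~\ref{nozero}. We replace the obstacle by a thin layer
of the same mass. For $0<\theta<\tau$, let
\[a^\theta=a+\theta^{-1}\un_{[L-\theta,L)}.\]
This is a flip rate, with mean $(m+1)/L$.

\begin{lem}\label{layer}
For $\theta$ small enough, $\lambda(a^\theta)\ge\Lambda$.
\end{lem}

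\begin{proof}
Recall that $a$ vanishes on $(\ell,L)$. The trace associated with $a^\theta$ is
$\Delta_\theta=\tr(J_\theta T_{[0,L-\theta]})$, where in the coordinates $f_\pm$,
\[J_\theta=\exp\begin{pmatrix}1+s\theta&-1\\1&-1-s\theta\end{pmatrix}.\]
Suppose that the lemma fails. By Lemma~\ref{spec}, along a sequence $\theta\to0$ there
are points $s\ne0$ with $\Delta_\theta(s)=2$ and $-\Lambda\le\Re s\le0$. We have
$J_\theta\to J$ locally uniformly in $s$. So $(\Delta_\theta-2)/s\to(\Delta_*-2)/s$
locally uniformly, and Lemma~\ref{nozero} forces $|\Im s|\to\infty$.

Apply \eqref{high} on the fixed interval $[0,\ell]$. The transfer matrix on
$[\ell,L-\theta]$ is diagonal, and $\|J_\theta\|\le e^{1+\Lambda\theta}$ by
\eqref{Tbound}. Hence
\[\Delta_\theta(s)=\zeta\,(J_\theta)_{++}+\zeta^{-1}(J_\theta)_{--}+o(1),\qquad
\zeta=e^{s(L-\theta)+m},\quad|\zeta|\ge e^2.\]
Solutions of \eqref{sys} with rate $a^\theta$ satisfy
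\[\big(|f_+|^2-|f_-|^2\big)'=2\Re s\,\big(|f_+|^2+|f_-|^2\big)+2a^\theta|f_+-f_-|^2.\]
Integrating across the layer, from the initial value $(1,0)$, gives
$|(J_\theta)_{++}|\ge1-o(1)$. Therefore $|\Delta_\theta(s)|\ge e^2-e^{-1}-o(1)>2$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is in Lemma~\ref{spec}. For large $\alpha$, define $M$ by
\[M/2+\log(LM)+1.03=L\alpha.\]
Lemma~\ref{profile} gives $|m-M/2-\log(LM)|\le0.03$, so
$L\alpha-0.06\le m+1\le L\alpha$. The flip rate $a^\theta$ of Lemma~\ref{layer} thus has
mean at most $\alpha$, and
\[\lambda(a^\theta)\ge\frac{m-2}L\ge\alpha-\frac{3.06}{2\pi}>\alpha-\frac12.\]
Its Fej\'er means are positive trigonometric polynomials with the same mean, and they
converge to it in $L^1$. By the semicontinuity in Lemma~\ref{spec}, they eventually
satisfy $\lambda>\alpha-\frac12$.
\end{proof}

\section{Generalisations and limits}\label{ext}

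\subsection{With a potential}

Let $V$ be continuous on $\TT$, with $\int_\TT e^{-V}=2\pi$. As in
\cite[Section~5.1]{MM}, one can sample the law $e^{-V}dx/2\pi$ with a particle of
speed $e^{V(x)}$. Give this particle the flip rate $a\circ\Theta$, where
$\Theta(x)=\int_0^xe^{-V}$. Then $(\Theta(X_t),Y_t)$ is the unit-speed process with
flip rate $a$. The two semigroups are unitarily equivalent, and the two processes flip
equally often. So Theorem~\ref{main} holds for every such $V$, with the same
$\alpha_0$. The mean is now taken under $e^{-V}dx/2\pi$, and the trigonometric
polynomials are in the variable $\Theta$.

\subsection{What remains of overdamping}\label{limits}

A flip rate with large $\lambda$ must have high peaks, and it cannot be invariant under
a half-turn of the circle. The link with a Schr\"odinger operator used below comes
from \cite{CZ,DE}, and the proof of (ii) is the argument of \cite{DE}.

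\trait
\begin{thm}\label{over}
Let $a$ be a flip rate.
\begin{itemize}
\item[(i)] We have
$\lambda(a)^3\le\lambda(a)\,\bar a^2\le\frac{64}{\pi^2}\|a\|_\infty$.
\item[(ii)] If $a$ is $\pi$-periodic, then $\lambda(a)\le1$.
\end{itemize}
\end{thm}
\trait

\begin{proof}
Consider on $H^1(\TT)$ the form $Q_\beta(j)=\int(j'^2+\beta^2j^2-2\beta aj^2)$. Its
second eigenvalue is continuous in $\beta$, and equals $1$ at $\beta=0$. Suppose that
$\beta>0$ and that $Q_\beta\le0$ on a space of dimension two. Then this eigenvalue
vanishes at some $\beta'\in(0,\beta]$. So \eqref{ode} has a periodic solution for
$s=-\beta'$, and $\lambda(a)\le\beta$.

(i) We may assume $\lambda(a)>0$. Take $\beta=\lambda(a)/4\le\bar a/4$. Cut $\TT$ into
four consecutive arcs, each carrying a mass $L\bar a/4$ of $a$. Each has length at
least $L\bar a/(4\|a\|_\infty)$. Let $j_1$ equal $1$ on the first arc, decrease
linearly to $0$ at the midpoints of the two neighbouring arcs, and vanish elsewhere.
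Define $j_2$ in the same way from the third arc. These functions are orthogonal for
$Q_\beta$, and
\[Q_\beta(j_i)\le\frac{16\|a\|_\infty}{L\bar a}+\beta^2L-\frac{\beta L\bar a}2
\le\frac{16\|a\|_\infty}{L\bar a}-\frac{\lambda(a)L\bar a}{16}.\]
Since $\lambda(a)>\beta$, the last expression must be positive.

(ii) We may assume $\bar a>1$. Take $\beta=\bar a-\sqrt{\bar a^2-1}<1$, and choose
$x_0$ with $\int a(x)\cos(2(x-x_0))\,dx=0$. Then $Q_\beta(\un)<0$ and
$Q_\beta(\sin(\cdot-x_0))=0$. The cross term is $-2\beta\int a(x)\sin(x-x_0)\,dx$, which
vanishes by $\pi$-periodicity. So $Q_\beta\le0$ on the span of these two functions.
\end{proof}

This cross term is the one omitted in \cite[Proposition~15]{DE}. Our construction uses
peaks that are exponentially high in $\lambda$, while (i) only requires a height of
order $\lambda^3$. We do not know the smallest possible height on the circle.

\section{Appendix}

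We keep the notation and the standing assumptions of Section~\ref{circle}. The two
lemmas below use Lemma~\ref{profile} and formulas \eqref{phi}--\eqref{series}, but
none of the later results.

\begin{lem}\label{junction}
For $0<x\le\tau$, $U_x$ is a real measure on $[0,x]$, independent of $g$, with
$\|U_x\|\le2+x/p(x)$. Moreover $|1+2U_\tau(s)|\ge1-o(1)$, uniformly for
$-M\le\Re s\le0$.
\end{lem}

\begin{proof}
Take $s>0$. On $[0,\tau]$ the function $p$ does not depend on $g$, and $\varphi$ solves
\eqref{ode}. So $S(x,0)=\varphi(0)\varphi(x)\int_0^x\varphi^{-2}$, which means that
\[U_x=\Big(s+\frac1{p(x)}\Big)B_x,\qquad B_x=\int_0^x\nu_z^2e^{-2sz}dz,\qquad
\nu_z=\frac{1+sc}{1+sp(z)}.\]
Here $\nu_z$ is a probability measure. It is the mixture of $\delta_0$, with weight
$c/p(z)$, and of the exponential law of mean $p(z)/2$. Thus $B_x$ is a positive measure
of mass $x$.

To control $sB_x$, start the particle at $(0,+1)$, reflect it at $x$, and let $\sigma$
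be its return time to $0$. Put $R_x=\mathbb E\,e^{-s\sigma}$, a positive measure of
mass at most $1$. The solution $j(z)=\varphi(z)\int_z^x\varphi^{-2}$ of \eqref{ode}
vanishes at $x$. So the associated solution of \eqref{sys} satisfies $f_+(x)=f_-(x)$.
Hence $e^{-st}f(X_t,Y_t)$, stopped at $\sigma$, is a bounded martingale, and
$f_+(0)=R_xf_-(0)$. On the other hand, direct differentiation gives
\[\frac{w(0)}{j(0)}=1+\frac r{1+sc}-\frac1{sB_x}.\]
Since $f_\pm=(w\pm j)/2$, these two relations combine into
\[2sB_x=(1-R_x)\Big(1+r\,\frac{1-R_x}{2(1+sc)}\Big)^{-1}.\]
The measure $(1-R_x)/(2(1+sc))$ has norm at most $1$. A Neumann series then shows that
$2sB_x$ is a measure, with
\begin{equation}\label{sB}
\|2sB_x-(1-R_x)\|\le4r.
\end{equation}
This proves the bound on $\|U_x\|$. The support is $[0,x]$ or smaller, because
$U_x=(1+sc)k_{0,x}/c$.

Now take $x=\tau$ and $v=M^{-3/2}$. By \eqref{sB}, the density of $B_\tau$ at $u$ is
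within $4r$ of $1-R_\tau([0,u])$. Also
$\nu_z^2([0,v])\le\nu_z([0,v])\le(c+2v)/p(z)$. With Lemma~\ref{profile}, we obtain
\[v\big(1-R_\tau([0,v])-4r\big)\le B_\tau([0,v])
\le\int_0^\tau\min\Big(1,\frac{c+2v}{p(z)}\Big)dz
\le M^{-2}+Cv\,\frac{\log M}M.\]
So $R_\tau$ has mass $o(1)$ outside $[0,v]$. Let $R$ be its restriction to $[0,v]$.
Since $\|B_\tau\|/p(\tau)=O(1/M)$, the measure $1+2U_\tau-(2-R)$ has norm $o(1)$. It is
carried by $[0,\tau]$. In the strip we therefore have
\[|1+2U_\tau(s)|\ge2-e^{2Mv}-e^{2K}o(1)=1-o(1).\qedhere\]
\end{proof}

\begin{lem}\label{kernel}
For $\tau\le y\le\ell$, the distributions $\rho_y$ and $\bar\rho_y$ defined by
\eqref{dk} are finite measures, and
\[\int\frac{e^{-\kappa(L-u)}}{(L-u)^2}\big(|\rho_y|+|\bar\rho_y|\big)(du)
\le C\Big(\frac{e^{-\kappa y}}\kappa+\eta+\frac1K\Big).\]
\end{lem}

\begin{proof}
We differentiate \eqref{series} term by term. The series for $\bar k_y$ is the series
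for $k_y$ with the extra factor $1-p(z_n)/p_*\in[0,1]$. Throughout, $x$ stands for
$L-u$.

\emph{The term $n=0$.} Put $z=y+u$. The term is the function
$(p(y)/p(z))^2\un_{[0,L-y]}(u)$, multiplied by $1-p(z)/p_*$ in the case of $\bar k_y$.
Its jumps give the Dirac masses displayed in \eqref{dk}. By \eqref{compare}, the rest
of its derivative has density at most $Cy^2/z^3$ in absolute value. So we must bound
\[\int_y^Le^{-\kappa x}\frac{y^2}{x^2z^3}\,dx,\qquad z=L+y-x.\]
If $x\le L/2$ or $y\ge L/4$, the fraction is at most $C$. These cases contribute at most
$Ce^{-\kappa y}/\kappa$. Otherwise $x\ge L/2$ and $x\ge y+L/4$. As
$\int_y^Ly^2z^{-3}dz\le\frac12$, the contribution is then at most
$Ce^{-\kappa y}e^{-\kappa L/4}\le Ce^{-\kappa y}/\kappa$.

\emph{The terms $n\ge1$.} The intervals $(\xi_i,z_i)$ are disjoint subsets of $(0,L)$,
of total length $u$. The integral of $1/z$ over their union is thus at least
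$\int_{L-u}^Ldz/z$. In other words,
\begin{equation}\label{rearr}
\prod_{i=0}^n\frac{\xi_i}{z_i}\le\frac xL.
\end{equation}
Fix all the variables except $z_0$, which ranges over $(y,\xi_1)$. Then $x=x_1-z_0$ for
a constant $x_1>\xi_1$. By \eqref{rearr},
\[b(z):=\frac{y^2}{z^2(x_1-z)^2}\prod_{i=1}^n\frac{\xi_i^2}{z_i^2}\le\frac1{L^2}
\qquad(y\le z\le\xi_1).\]
The integral over $z_0$ is a measure in $u$. Its density is a constant times
$p(z_0)^{-2}$ on an interval, and it is at most $4^{n+1}x^2b(z_0)$ by \eqref{compare}.
The derivative of this density consists of two jumps, together with $-2a(z_0)$ times
the density. Its total variation, weighted by $x^{-2}$, is therefore at most
\[4^{n+1}\Big(b(y)+b(\xi_1)+4\int_y^{\xi_1}b(z)\frac{dz}z\Big).\]
For $y\le z\le x_1/2$ we have $b(z)\le4(y/z)^2b(y)$. The remaining values of $z$ lie in
$[x_1/2,x_1]$, which has measure $\log2$ for $dz/z$. So the last display is at most
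$C4^n$.

It remains to integrate over $\xi_i$ and $z_i\in(\xi_i,L)$, for $1\le i\le n$. This
gives at most $C(4\varepsilon)^n$, where by \eqref{q},
\[\varepsilon=\int_{[\tau,L)}(L-\xi)\,|q|(d\xi)\le L\|q_0\|+a(\ell^-)\tau
\le C\Big(\eta+\frac1K\Big).\]
Under our standing assumptions $\varepsilon\le1/8$. The sum over $n\ge1$ is then at most
$C\varepsilon$, and the factor $e^{-\kappa x}\le1$ can only reduce it.
\end{proof}

\end{document}
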